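# Maximum Likelihood in Linear Structural Equation Models with Confounding: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a Gaussian linear structural equation model with hidden confounders can be fitted by maximum likelihood in polynomial time, given a correct bow-free graph. The standard algorithm, residual iterative conditional fitting (RICF), is only known to approach stationary points. We show that the answer is governed by how errors pass from parents to children, which Sankararaman, Louis and Goyal (2020) analyzed in order to bound condition numbers. If this propagation has gain below $1$, then on nondegenerate bounded-degree models with $n$ variables, RICF finds the unique global maximum from $O(n\log n)$ samples in polylogarithmically many sweeps. Gain $1$ still allows polynomial time. For every gain bound above $1$ the problem is NP-hard, even for well-conditioned data drawn from the model. For maximal ancestral graphs we find a second sharp threshold, at diagonal dominance of the noise correlations. Finally, under weak confounding RICF recovers the parameters from $O(\log n)$ samples, where the likelihood can be unbounded.

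## 1. Introduction

A linear structural equation model (LSEM) is given by a mixed graph $G$ on $n\ge2$ vertices whose directed part is acyclic. The observed vector satisfies
$$X=\Lambda^TX+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Omega).$$
The matrix $\Lambda$ is supported on the directed edges. The matrix $\Omega\succ0$ is supported on the diagonal and the bidirected edges, which represent hidden confounding. A parameter $x=(\Lambda,\Omega)$ defines the distribution $P_x=\mathcal N(0,\Sigma_x)$, where $\Sigma_x=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}$.

We are given $G$ and $N$ independent samples from an unknown $P_{x^*}$. Maximizing the likelihood is the usual way to estimate $x^*$, and it is the inner step of score-based causal discovery with latent variables [14, 15]. The likelihood is not concave and can have several modes [8]. The usual algorithm is RICF [6], which extends iterative conditional fitting for ancestral graphs [9]. It has no guarantee of reaching the global maximum or the true parameter, as noted in [18]. Dörfler et al. [5] describe the computational complexity of LSEM parameter estimation as unexplored. We address the following question.

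> *When the graph is known and correct, can the maximum likelihood estimate (MLE) be found in polynomial time, and does RICF find it?*

**Our contributions and discussion.** Our starting point is the main idea of [18]. There, the errors on all edges entering a vertex are treated as one object, and induction along the graph shows that these errors do not compound. We turn this argument into a scale-free operator whose norm $g$ we call the *gain*. We then apply the induction to the covariance matrix of *every competing parameter*, which rules out distant maxima. We obtain three results.

1. **RICF finds the global maximum (Theorem 1).** For nondegenerate bounded-degree models with $g$ bounded below $1$, $O(n\log n)$ samples and $O(\log^2 n\,\log(1/\epsilon))$ sweeps give the MLE to accuracy $\epsilon$. For $g\le1$ both bounds are polynomial. We need no bound on the edge weights or on the condition number of $\Sigma_{x^*}$.
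2. **The threshold is sharp (Theorem 2).** For $g\le1+\xi$, with any fixed $\xi>0$, it is NP-hard to come within $n^{1-\xi}$ of the average log-likelihood of $x^*$. Proper learning and goodness-of-fit testing are hard as well. The same holds for maximal ancestral graphs once the noise correlations may violate diagonal dominance by $\xi$.
3. **RICF works when no MLE exists (Theorem 3).** Under weak confounding, $O(\log n)$ samples suffice for RICF to converge geometrically to an accurate local maximum.

Running times in the positive results count arithmetic operations. The hardness results are in the Turing model.

**Related work.** Finite-sample guarantees were known when one type of edge is absent. Without bidirected edges the MLE is least squares, and Bhattacharyya et al. [3] show that $\tilde\Theta(nk/\epsilon^2)$ samples are necessary and sufficient for total variation error $\epsilon$ at in-degree $k$. Without directed edges the model is linear in the covariance, and Zwiernik, Uhler and Richards [22] show that hill climbing succeeds for $N$ sufficiently large compared with $n$. Their concavity argument needs that linearity.

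With both types of edges, Drton et al. [7] determine when the likelihood is bounded. If the bidirected part is connected, it is almost surely unbounded for $N<n$. Mareis, Sturma and Drton [12] derive the asymptotic distribution of the half-trek estimators of [10]. Asiaee et al. [1] study a penalized likelihood with unknown graph in fixed dimension, and prove convergence to critical points and local geometric convergence.

Dörfler et al. [5] prove that deciding identifiability from an exact covariance matrix is hard, using dense graphs with bows. We borrow their encoding of bilinear equations by missing edges. Exponential error growth along paths was exhibited in [17]. Combining a consistent start with local curvature is a standard strategy; see, e.g., [2].

## 2. Preliminaries

**Notation.** We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{sib}(v)$ for its bidirected neighbors, or siblings. Let $\Sigma=\Sigma_{x^*}$, and let $S$ be the matrix of sample second moments.

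Let $H$ be the space of linear forms in $X$. For symmetric $\Gamma$, put $\langle a^TX,b^TX\rangle_\Gamma=a^T\Gamma b$. We omit the subscript when $\Gamma=\Sigma$, so $\|y\|$ is the standard deviation of $y$. The *residuals* of $x$ are $e_v=X_v-\sum_p\Lambda_{pv}X_p$, and those of $x^*$ are $\varepsilon_v$. Put
$$U_v=\operatorname{span}\{X_p:p\in\mathrm{pa}(v)\},\qquad H_v=U_v+\mathbb R\varepsilon_v,\qquad \delta_v=e_v-\varepsilon_v\in U_v .$$
Thus $\delta_v$ collects the errors on all edges entering $v$. Every element of $U_v$ is a combination of the $\varepsilon_u$ with $u$ a proper ancestor of $v$.

All our algorithms commute with rescaling the variables. We therefore normalize $\|\varepsilon_v\|=1$ in the definitions below and in Sections 3 and 5. We use $(\delta,\Omega)$ as affine coordinates for $x$, with
$$\|x-x^*\|^2=\sum_v\|\delta_v\|^2+\|\Omega-\Omega^*\|_F^2 .$$
Up to a constant, the average log-likelihood is $-f_S/2$, where
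$$f_\Gamma(x)=\log\det\Sigma_x+\operatorname{tr}(\Sigma_x^{-1}\Gamma)=\log\det\Omega+\sum_{u,v}(\Omega^{-1})_{uv}\langle e_u,e_v\rangle_\Gamma .$$
The *confounding strength* is $\rho=\max_v\sum_{u\ne v}|\Omega^*_{uv}|$.

**Definition 1 (Graphs).** The graph $G$ is *$k$-bow-free* if every vertex has at most $k$ parents and at most $k$ siblings, where $k\ge1$, and no vertex is both a parent and a sibling of another. A vertex is *exposed* if one of its siblings is also its ancestor. The graph is *ancestral* if no vertex is exposed.

An ancestral graph is *maximal* if no two nonadjacent vertices are joined by an inducing path. This is a path on which every interior vertex is a collider and an ancestor of an endpoint [16].

**Definition 2 (Gain).** The model has *instrument strength* $\theta\in(0,1]$ if
$$\sum_{p\in\mathrm{pa}(v)}\langle y,\varepsilon_p\rangle^2\ge\theta^2\|y\|^2\qquad\text{for all exposed }v\text{ and all }y\in U_v .$$
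In that case define an operator $T$ on $\bigoplus_vU_v$ as follows. For exposed $v$, $(T\delta)_v$ is the unique $y\in U_v$ with
$$\langle y,\varepsilon_p\rangle=-\langle\varepsilon_v,\delta_p\rangle\qquad\text{for all }p\in\mathrm{pa}(v).$$
For other $v$, $(T\delta)_v=0$. The *gain* is the operator norm $g=\|T\|$.

### 2.1. Required Background from Prior Work

**Definition 3 (Moment estimator, after [4, 10]).** Given $\Gamma$, visit the vertices in topological order. At $v$, choose the incoming weights so that for all $p\in\mathrm{pa}(v)$,
$$\langle e_v,e_p\rangle_\Gamma=0\ \text{ if }v\text{ is exposed},\qquad \langle e_v,X_p\rangle_\Gamma=0\ \text{ otherwise}.\tag{1}$$
Then set $\Omega_{uv}=\langle e_u,e_v\rangle_\Gamma$ on the diagonal and on the bidirected edges.

Every parameter $x$ satisfies these equations for $\Gamma=\Sigma_x$. At an exposed vertex this follows from bow-freeness. At any other vertex, $e_v$ is uncorrelated with the residuals of all its ancestors.

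**Definition 4 (RICF [6]).** Block $v$ consists of the weights entering $v$ and row and column $v$ of $\Omega$. Let $K=(\Omega_{-v,-v})^{-1}$ and $Z_s=\sum_{u\ne v}K_{su}e_u$. The update at $v$ minimizes $\|r\|_S^2$, where
$$r=e_v-\sum_{s\in\mathrm{sib}(v)}w_sZ_s,$$
over the weights entering $v$ and over $w$. It then sets $\Omega_{vs}=w_s$ and $\Omega_{vv}=\|r\|_S^2+w^TKw$. A *sweep* updates every vertex once.

With $q=\Omega_{vv}-w^TKw$, the part of $f_S$ that depends on block $v$ is $\log q+\|r\|_S^2/q$. So the update minimizes $f_S$ exactly over that block.

## 3. Maximum Likelihood with Bounded Error Propagation

**Model 1.** The graph is $k$-bow-free and the following hold.

- **(A.1) Nondegenerate noise.** $\Omega^*\succeq\mu I$ for some $\mu>0$.
- **(A.2) Relevant instruments.** The instrument strength is $\theta>0$.
- **(A.3) Bounded propagation.** $\|(I-T)^{-1}\|\le h$ for some $h\ge1$.

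**Intuition on the assumptions.** The operator $T$ is the linearization of (1), and $h$ bounds the total error after propagation. Since $T^n=0$, we can take $h=1/(1-g)$ when $g<1$, and $h=n$ when $g\le1$.

For ancestral graphs, (A.2) and (A.3) hold with $\theta=h=1$. Only (A.1) remains, and it holds with $\mu=1-\rho$ whenever $\rho<1$.

In this section $C$, $L$ and $M$ denote quantities bounded by fixed polynomials in $k,h,1/\theta,1/\mu$. Let $d\le(2k+1)n$ be the number of free parameters, and let $\beta\in(0,1/2)$.

**Theorem 1.** *In Model 1, let $N\ge Cn\log(n/\beta)$. With probability at least $1-\beta$ the following hold.*

1. *The likelihood has a unique global maximizer $\hat x$.*
2. *RICF started at the moment estimator is well defined. After $t$ sweeps,*
$$f_S(x^t)-f_S(\hat x)\le e^{-t/(C\log^2n)},\qquad \|x^t-\hat x\|^2\le Ce^{-t/(C\log^2n)} .$$
3. *$\mathrm{KL}(P_{x^*}\|P_{\hat x})\le c\,(d\log n+\log(1/\beta))/N$ for an absolute constant $c$.*

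For fixed $k,h,\theta,\mu$, the requirement on $N$ is optimal up to the logarithm by [7]. So is part 3, by [3] and Pinsker's inequality.

The proof uses two lemmas. For symmetric $\Gamma$, define an operator $F_\Gamma$ on $H$ by $\langle y,z\rangle_\Gamma=\langle y,z\rangle+\langle y,F_\Gamma z\rangle$. In an orthonormal basis, $F_\Gamma=\Sigma^{-1/2}\Gamma\Sigma^{-1/2}-I$. Let $\gamma_v$ be the maximum of $|\langle\varepsilon_v,F_\Gamma y\rangle|$ over unit vectors $y\in H_u$ with $u\in\{v\}\cup\mathrm{pa}(v)\cup\mathrm{sib}(v)$. Call $\Gamma$ *$\gamma$-close* if $\|F_\Gamma\|\le\gamma$ and $\sum_v\gamma_v^2\le\gamma^2$.

**Lemma 1.** *If $\Gamma$ is $\gamma$-close with $\gamma\le1/C$, then the equations of Definition 3 have exactly one solution $x$, and $\|x-x^*\|\le C\gamma$.*

**Lemma 2.** *Let $\Delta_x=\Sigma^{1/2}\Sigma_x^{-1}\Sigma^{1/2}-I$ and $\nu=c\sqrt{(d\log n+\log(1/\beta))/N}$, with $c$ a large absolute constant. If $\nu\le1$, then with probability at least $1-\beta/2$,*
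$$|\operatorname{tr}(\Delta_xF_S)|\le\nu\|\Delta_x\|_F\qquad\text{for every parameter }x .$$

**Proof outline.** By Lemma 2, any parameter that fits as well as the starting point has a covariance matrix close to $\Sigma$. Lemma 1, applied to that matrix, places the parameter near $x^*$. Lemma 1 also shows that $f_S$ is strongly convex there. RICF never increases $f_S$, so it stays in this region.

**Proof of Theorem 1.** By Lemma 5 in the appendix, $S$ is $\gamma$-close with probability $1-\beta/2$, where $\gamma=O(\sqrt{n(k+\log(n/\beta))/N})$. Assume this event and that of Lemma 2. The bound on $N$ lets us make $\gamma$ and $\nu$ smaller than any fixed inverse polynomial in $k,h,1/\theta,1/\mu$.

Put
$$\varphi(x)=f_\Sigma(x)-f_\Sigma(x^*)=2\,\mathrm{KL}(P_{x^*}\|P_x)=\operatorname{tr}\Delta_x-\log\det(I+\Delta_x).$$
Since $y-\log(1+y)\ge y^2/(2+2|y|)$ for $y>-1$, we have
$$\varphi(x)\ge\frac{\|\Delta_x\|_F^2}{2+2\|\Delta_x\|_F},\qquad |f_S(x)-f_S(x^*)-\varphi(x)|\le\nu\|\Delta_x\|_F.\tag{2}$$

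*Step 1: close distributions have close parameters.* For any $\Gamma$,
$$\sum_v\gamma_v^2\le\sum_v\|F_\Gamma\varepsilon_v\|^2\le\|\Omega^*\|\,\|F_\Gamma\|_F^2\le(k+1)\|F_\Gamma\|_F^2 .$$
For $\Gamma=\Sigma_x$ we have $F_\Gamma=(I+\Delta_x)^{-1}-I$. Its Frobenius norm is at most $2\|\Delta_x\|_F$ when $\|\Delta_x\|_F\le1/2$. Since $x$ solves the equations of Definition 3 for this $\Gamma$, Lemma 1 gives $L\ge2$ with
$$\|\Delta_x\|_F\le1/L\quad\Longrightarrow\quad\|x-x^*\|\le L\|\Delta_x\|_F.\tag{3}$$

*Step 2: curvature.* Let $a=1/(4L^2)$. By (2) and (3), $\varphi(x)\ge a\|x-x^*\|^2$ near $x^*$. Hence $\nabla^2f_\Sigma(x^*)\succeq2aI$.

Let $E:\mathbb R^n\to H$ have columns $e_v$, so that
$$f_\Gamma=\log\det\Omega+\operatorname{tr}\big(\Omega^{-1}E^T(I+F_\Gamma)E\big).$$
Both $E$ and $\Omega$ are affine in $x$, and their derivatives in a unit direction have Frobenius norm at most $1$. When $\|x-x^*\|\le\mu/2$, we have $\|E\|\le\sqrt{k+1}+1$ and $\|\Omega^{-1}\|\le2/\mu$.

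A second or third derivative of $f_\Gamma$ is a sum of boundedly many traces, each containing at least two derivative factors. Bound two of these factors in Frobenius norm and all other factors in operator norm. This gives $M$ such that, on this ball, the second and third derivatives of $f_\Sigma$ and $f_S$ have norm at most $M$, and $\|\nabla^2f_S-\nabla^2f_\Sigma\|\le M\gamma$.

Take $\gamma\le a/(2M)$ and $R=\min\{\mu/2,a/(2M)\}$. Then
$$aI\preceq\nabla^2f_S(x)\preceq MI\qquad\text{for }\|x-x^*\|\le R.\tag{4}$$

*Step 3: there are no distant competitors.* By Lemma 1 the start satisfies $\|x^0-x^*\|\le C\gamma\le R$. In particular $\Omega^0\succ0$. Also $\varphi(x^0)\le M(C\gamma)^2\le1/4$, so $\|\Delta_{x^0}\|_F\le1$ by (2). Therefore
$$f_S(x^0)\le f_S(x^*)+\sigma,\qquad \sigma:=M(C\gamma)^2+\nu .$$
Let $\mathcal K$ be the set of *all* parameters with $f_S(x)\le f_S(x^*)+\sigma$. For $x\in\mathcal K$ and $u=\|\Delta_x\|_F$, (2) gives $u^2/(2+2u)\le\sigma(1+u)$. With $\sigma\le1/16$ this forces $u<1$, and then $u^2\le8\sigma$.

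For $\sigma$ small enough, (3) places $\mathcal K$ within distance $R/2$ of $x^*$. By (4), $\mathcal K$ is compact and convex and contains a unique minimizer $\hat x$ of $f_S$. This proves part 1.

Since $f_S(\hat x)\le f_S(x^*)$, (2) gives $\|\Delta_{\hat x}\|_F^2/4\le\varphi(\hat x)\le\nu\|\Delta_{\hat x}\|_F$. Thus $\varphi(\hat x)\le4\nu^2$, which is part 3.

*Step 4: the rate.* From any point of $\mathcal K$, each block minimizer exists, is unique and lies in $\mathcal K$. Let $x_0,\dots,x_n$ be the iterates within one sweep, and let $Q=\sum_v\|x_v-x_{v-1}\|^2$. If $\Pi_v$ is the projection onto block $v$, then $\Pi_v\nabla f_S(x_v)=0$. By (4), the sweep lowers $f_S$ by at least $aQ/2$.

We bound the final gradient by the Rademacher–Menshov dyadic decomposition. (A similar logarithmic factor for quadratic objectives appears in [19].) Let $\ell=\lfloor\log_2n\rfloor+1$. For a dyadic interval $J=(i,j]\subseteq(0,n]$, put $G_J=\nabla f_S(x_j)-\nabla f_S(x_i)$.

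Every coordinate lies in one or two blocks. Hence $\|G_J\|^2\le2M^2\sum_{v\in J}\|x_v-x_{v-1}\|^2$ and $\sum_v\|\Pi_vG_J\|^2\le2\|G_J\|^2$. Each interval $(v,n]$ is a disjoint union of at most $2\ell$ dyadic intervals, so
$$\|\nabla f_S(x_n)\|^2\le\sum_v\big\|\Pi_v\big(\nabla f_S(x_n)-\nabla f_S(x_v)\big)\big\|^2\le4\ell\sum_J\|G_J\|^2\le8\ell^2M^2Q .$$
Let $\pi_t=f_S(x^t)-f_S(\hat x)$. Strong convexity gives
$$\pi_{t+1}\le\frac{\|\nabla f_S(x^{t+1})\|^2}{2a}\le8(\ell M/a)^2(\pi_t-\pi_{t+1}).$$
Together with $\pi_0\le\sigma+\nu\le1$ and $\|x^t-\hat x\|^2\le2\pi_t/a$, this proves part 2. ∎

### 3.1. Proof of Lemma 1

Write $F=F_\Gamma$. Let $b=h\sqrt k/\theta$, assume $\gamma\le1/(18b^2)$, and put $D=4b\gamma$. Then $D\le1$ and $b(\gamma+2D)\le1/2$.

Number the vertices in topological order. We show by induction on $j$ that (1) has a unique solution at the first $j$ vertices, and that $D_j:=(\sum_{v\le j}\|\delta_v\|^2)^{1/2}\le D$. Assume this for $j-1$. Then $\|\delta_p\|\le D$ for every parent $p$ of a vertex $v\le j$.

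The system at vertex $j$ is square and linear in $\delta_j$. If $j$ is not exposed, it is nonsingular because $\Gamma\succ0$. If $j$ is exposed, suppose $y\in U_j$ satisfies $\langle y,e_p\rangle_\Gamma=0$ for all parents $p$. Then $|\langle y,\varepsilon_p\rangle|\le(\gamma+2D)\|y\|$. By (A.2), $\theta\|y\|\le\sqrt k(\gamma+2D)\|y\|\le\theta\|y\|/2$, so $y=0$. The solution therefore exists and is unique.

For exposed $v\le j$, equation (1) reads
$$\langle\delta_v,\varepsilon_p\rangle+\langle\varepsilon_v,\delta_p\rangle=-\langle\varepsilon_v,Fe_p\rangle-\langle\delta_v,F\varepsilon_p\rangle-\langle\delta_v,\delta_p\rangle_\Gamma .$$
The right side has absolute value at most $2\gamma_v+(\gamma+2D)\|\delta_v\|$. By (A.2),
$$\|\delta_v-(T\delta)_v\|\le\frac{\sqrt k}\theta\big(2\gamma_v+(\gamma+2D)\|\delta_v\|\big).\tag{5}$$
For unexposed $v$ we have $\langle\delta_v,\varepsilon_v+\delta_v\rangle_\Gamma=0$ and $\langle\delta_v,\varepsilon_v\rangle=0$. Hence $\|\delta_v\|\le\gamma_v+\gamma\|\delta_v\|$, and (5) holds again.

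The operator $I-T$ is block triangular. So the inverse of its leading $j$ blocks is the corresponding part of $(I-T)^{-1}$, and has norm at most $h$. Now (5) gives
$$D_j\le b\big(2\gamma+(\gamma+2D)D_j\big)\le2b\gamma+D_j/2 .$$
Thus $D_j\le D$, which completes the induction.

For $u=v$ or $u\in\mathrm{sib}(v)$,
$$|\Omega_{uv}-\Omega^*_{uv}|=|\langle\varepsilon_u,F\varepsilon_v\rangle+\langle\delta_u,\varepsilon_v\rangle_\Gamma+\langle e_u,\delta_v\rangle_\Gamma|\le\gamma_v+2\|\delta_u\|+4\|\delta_v\| .$$
Hence $\|\Omega-\Omega^*\|_F\le\sqrt{k+1}\,(\gamma+6D)$. ∎

### 3.2. Proof of Lemma 2

The entries of $A(x)=\det(\Omega)\,\Delta_x$ are polynomials of degree at most $n+1$ in the $d$ parameters. Consider the signs of all $A_{ij}$ and all $A_{ij}^2-l^2n^{-6}\|A\|_F^2$, for $l=0,\dots,n^3$. By Lemma 6, at most $n^{O(d)}$ sign vectors occur.

If two parameters with $\Delta_x\neq0$ have the same sign vector, their matrices $\Delta_x/\|\Delta_x\|_F$ agree entrywise to within $n^{-3}$. So they agree to within $n^{-2}$ in Frobenius norm. Choose one normalized matrix for each sign vector, and add an orthonormal basis of the symmetric matrices.

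By Lemma 5 and a union bound, with probability $1-\beta/2$ every chosen matrix $B$ satisfies $|\operatorname{tr}(BF_S)|\le\nu/2$. The basis gives $\|F_S\|_F\le n\nu/2$. Replacing a normalized $\Delta_x$ by its representative therefore changes the trace by at most $\nu/2$. ∎

## 4. Hardness Beyond the Threshold

Theorem 1 gives polynomial time for bow-free graphs with $g\le1$ and inverse-polynomial $\theta$ and $\mu$. It also gives polynomial time for ancestral graphs with $\rho\le1-1/\mathrm{poly}(n)$. We show that neither constant $1$ can be raised.

**Model 2.** Fix $\xi\in(0,1)$. The degree bound $k$ is an absolute constant, and the instances come from one of two classes.

- **(B.1)** The graph is bow-free and $g\le1+\xi$. The numbers $1/\theta$ and $1/\mu$ and the condition number of $\Sigma$ are bounded by absolute constants.
- **(B.2)** The graph is a maximal ancestral graph whose directed edges form a matching, and $\rho\le1+\xi$.

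**Theorem 2.** *Unless $\mathrm{NP}=\mathrm{RP}$, for each class in Model 2, no randomized polynomial-time algorithm that is given $G$ and samples can do any of the following with probability $2/3$.*

1. *Output a parameter $x$ of $G$ with $f_S(x)\le f_S(x^*)+2n^{1-\xi}$. Here the sample size is any fixed polynomial $N(n)\ge n$.*
2. *Output a parameter $x$ of $G$ with $d_{TV}(P_x,P_{x^*})\le0.99$.*
3. *Distinguish distributions $P_{x^*}$ in the class from centered Gaussians at total variation distance at least $0.99$ from every $P_x$.*

The obstacle is computational. By (2), which holds for every graph, $O(d\log n)$ samples make every parameter that fits as well as $x^*$ accurate in total variation.

We reduce from cubic monotone 1-in-3 SAT, which is NP-complete [13]. An instance has $m$ Boolean variables, each occurring in three clauses of three variables. A solution makes exactly one variable true in each clause.

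For $A,B\succ0$, let $\operatorname{dist}(A,B)=\max_i|\log\lambda_i(A^{-1}B)|$. This is a metric, invariant under invertible linear changes of variables. If $\operatorname{dist}(A,B)\le c_0\le1$, then
$$|\langle y,z\rangle_B-\langle y,z\rangle_A|\le2c_0\|y\|_A\|z\|_A.\tag{6}$$

**Lemma 3.** *For each class in Model 2 there is a constant $c_0\in(0,1]$ with the following property. From an instance with $m$ large, one can compute in polynomial time a graph on $n_0\ge m$ vertices and a rational matrix $\Sigma_0\succ0$ such that:*

- *every solution gives a parameter $x$ in the class with $\operatorname{dist}(\Sigma_0,\Sigma_x)\le2^{-\Omega(m)}$;*
- *every parameter $x$ with $\operatorname{dist}(\Sigma_0,\Sigma_x)\le c_0$ yields a solution, which can be read off in polynomial time.*

**Proof outline.** In (B.1), chains with gain just above $1$ amplify exponentially small covariances into edge weights of constant size. In (B.2), nearly identical variables expose linear combinations of other variables to exact constraints. In both cases the samples carry essentially no information about the solution, yet every parameter that fits them must encode one.

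**Proof of Theorem 2.** Take $q=n_0^{\lceil2/\xi\rceil}$ disjoint copies of the graph. Then $n=qn_0$ and $n^{1-\xi}\le q/n_0$. Run the algorithm on samples from $P_0=\mathcal N(0,\Sigma_0)^{\otimes q}$. These can be generated to any polynomial precision with negligible statistical error.

Suppose the instance is satisfiable, and let $x^*$ repeat the parameter from Lemma 3 in every copy. Polynomially many samples from $P_0$ and from $P_{x^*}$ are at total variation distance $o(1)$. So the algorithm succeeds with probability $2/3-o(1)$.

Call a parameter $x=(x_1,\dots,x_q)$ *bad* if $\operatorname{dist}(\Sigma_0,\Sigma_{x_j})>c_0$ for all $j$. A parameter that is not bad yields a solution. We show that bad parameters fail tasks 1 and 2.

The Hellinger affinity of $\mathcal N(0,A)$ and $\mathcal N(0,B)$ is $\prod_i\cosh(\tfrac12\log\lambda_i(A^{-1}B))^{-1/2}$. So every bad $x$ has $d_{TV}(P_x,P_0)\ge1-e^{-\Omega(q)}$, and fails task 2.

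Let $S_j$ be the sample second moment matrix of copy $j$. By Lemma 5, with probability $1-o(1)$ all $j$ satisfy $\operatorname{dist}(S_j,\Sigma_0)=O(q^{-1/2})$. Up to a term independent of $x$, copy $j$ contributes $\sum_i(\lambda_i-1-\log\lambda_i)$ to $f_S(x)$, where the $\lambda_i$ are the eigenvalues of $\Sigma_{x_j}^{-1}S_j$. This contribution is at least $c_0^2/12$ for bad $x$, and is $O(n_0/q)$ for $x^*$. Hence a bad $x$ has $f_S(x)-f_S(x^*)=\Omega(q)$, and fails task 1.

Solutions can be verified, so either task gives $\mathrm{NP}=\mathrm{RP}$. If the instance is unsatisfiable, every parameter is bad, and $P_0$ is far from the model. Task 3 thus gives $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

### 4.1. Proof of Lemma 3 for (B.1)

Fix a rational $g_0\in(1,1+\xi)$ and let $\kappa=1/(2g_0)\in(1/4,1/2)$. Let $s>0$ be a small rational constant depending on $\xi$. We specify jointly Gaussian *primitive* variables of variance $1$. Covariances not listed are zero.

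**Chains.** A chain has primitives $R_j,Y_j$ for $1\le j\le m$. Its observed vertices are $R_j$ and $W_j=R_j+\kappa Y_j$. The parents of $W_{j+1}$ are $R_j$ and $W_j$.

Each chain ends at a *terminal* $J$, an observed primitive that has $R_m$ and $W_m$ as parents. A terminal has at most three chains. Set
$$\operatorname{Cov}(Y_{j-1},R_{j+1})=-\tfrac12\quad(2\le j<m),\qquad \operatorname{Cov}(Y_{m-1},J)=-\kappa/10 .$$
The *seed* of the chain is $\operatorname{Cov}(Y_1,R_2)$. In $\Sigma_0$ all seeds are zero.

To give a chain the *value* $t\in\{\pm1\}$, put $\lambda_j=10\,s\,t\,g_0^{\,j-m}$ and set its seed to $\lambda_2$. Choose the edge weights so that
$$\varepsilon_{W_1}=W_1,\qquad \varepsilon_{W_j}=W_j-\lambda_jY_{j-1}\ \ (j\ge2),\qquad \varepsilon_J=J-s\sum_{a\ge1}t_aY_m^{(a)},$$
where $a$ indexes the chains of $J$. Each residual is uncorrelated with its parents of type $R$. For the other parents,
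$$\langle\varepsilon_{W_2},\varepsilon_{W_1}\rangle=\kappa\lambda_2-\kappa\lambda_2,\quad \langle\varepsilon_{W_{j+1}},\varepsilon_{W_j}\rangle=\tfrac12\lambda_j-\kappa\lambda_{j+1},\quad \langle\varepsilon_J,\varepsilon_{W_m}\rangle=\tfrac{\kappa}{10}\lambda_m-\kappa st .$$
All three vanish, as bow-freeness requires.

**Equations.** For a terminal $J$, put $B_0=J$, $B_a=-sY_m^{(a)}$ and $t_0=1$. Then $\varepsilon_J=\sum_{a\ge0}t_aB_a$. To impose an equation $\Phi(t,t')=\sum_{a,b\ge0}\Phi_{ab}t_at'_b=0$ on terminals $J$ and $J'$, set $\operatorname{Cov}(B_a,B'_b)=s^2\Phi_{ab}/100$. This gives $\langle\varepsilon_J,\varepsilon_{J'}\rangle=s^2\Phi(t,t')/100$, and does not affect the identities above.

For each variable $i$, use three terminals with one chain each. Call their values $z_i,z_i',z_i''$, and impose
$$z_i-z_i'=0,\qquad z_i'-z_i''=0,\qquad z_iz_i''-1=0 .$$
For each clause $c$, use a terminal with three chains, of values $(z_{c,i})_{i\in c}$, and a terminal with no chain. Impose $z_{c,i}-z_i=0$ for each $i\in c$. Between the two terminals of the clause, impose $1+\sum_{i\in c}z_{c,i}=0$. Distinct equations use distinct pairs of terminals, and each terminal is in at most five equations.

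**The graph.** Join $u$ and $v$ by a bidirected edge if, when the seeds are nonzero, some member of $\{u\}\cup\mathrm{pa}(u)$ is correlated with some member of $\{v\}\cup\mathrm{pa}(v)$. Omit this edge if the pair has a directed edge or carries an equation. The graph is bow-free and has bounded degree.

**From a solution to a parameter.** Give the chains associated with true variables the value $+1$, and all others $-1$. Every equation holds, so we obtain a parameter of the graph.

For small $s$, the off-diagonal absolute row sums of the primitive covariance matrix are at most $2/3$. Its eigenvalues therefore lie in $[1/3,5/3]$, with or without seeds. Since $\kappa>1/4$ and the weights are $O(s)$, both $\Sigma_x$ and $\Omega$ have bounded condition number. The seeds are $O(g_0^{-m})$, so $\operatorname{dist}(\Sigma_0,\Sigma_x)\le2^{-\Omega(m)}$.

It remains to bound $\theta$ and $g$. Every vertex has at most one child, so $g$ is the largest norm of a map $\delta\mapsto(T\delta)_v$. These norms and the instrument strengths depend continuously on boundedly many covariances and weights. Those are within $O(s)$ of their values at $s=0$, so we compute at $s=0$.

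There $U_v$ is an orthogonal sum of planes $\operatorname{span}(R_j,Y_j)$ with instruments $R_j$ and $R_j+\kappa Y_j$. So $\theta$ is at least an absolute constant. At $v=W_{j+1}$, the vector $(T\delta)_v$ is a multiple of $Y_j$, of norm at most
$$|\langle W_{j+1},\delta_{W_j}\rangle|/\kappa\le g_0\|\delta_{W_j}\| .$$
All $W_j$ have the same variance, so normalization preserves this ratio. At a terminal the same calculation gives norm at most $1/5$. Hence $g\le1+\xi$ for small $s$.

**From a parameter to a solution.** Let $\operatorname{dist}(\Sigma_0,\Sigma_x)\le c_0\le1/4$, and take norms under $\Sigma_0$. The residual of $x$ at a terminal can be written as
$$e_J=\sum_{a\ge0}t_aB_a+\sum_{a\ge1}r_aR_m^{(a)},\qquad t_0=1,$$
for real numbers $t_a$ and $r_a$. Let $|t|$ be the Euclidean norm of $(t_a)_{a\ge0}$.

Under $\Sigma_x$, $e_J$ is uncorrelated with the parentless vertex $R_m^{(a)}$. By (6), $|r_a|\le2c_0\|e_J\|$. Since $\|e_J\|^2\le|t|^2+\sum_ar_a^2$, we get $\|e_J\|\le2|t|$.

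For a pair carrying an equation, the covariance of $e_J$ and $e_{J'}$ is zero under $\Sigma_x$ and is $s^2\Phi(t,t')/100$ under $\Sigma_0$. By (6),
$$|\Phi(t,t')|\le c_1|t|\,|t'|,\qquad c_1=800c_0/s^2 .$$
Choose $c_0$ so that $c_1$ is a small absolute constant.

Write $z_i,z_i',z_i''$ as $\tan\psi,\tan\psi',\tan\psi''$. The variable equations bound $|\sin(\psi-\psi')|$, $|\sin(\psi'-\psi'')|$ and $|\cos(\psi+\psi'')|$ by $c_1$. Hence $|\cos2\psi|\le3c_1$, so $z_i=\pm1+O(c_1)$.

For a clause terminal with vector $t$, we then have $|z_{c,i}-z_i|\le2c_1|t|$ for all $i\in c$. This forces $|t|=O(1)$. The last equation now gives $\sum_{i\in c}z_i=-1+O(c_1)$. So exactly one $z_i$ in each clause is positive, and the signs form a solution. ∎

### 4.2. Proof of Lemma 3 for (B.2)

Let $s=2^{-m}$. For each variable $i$, create three *base* vertices $A_i,B_i,W_i$.

A *probe* for a linear form $\ell$ in the base variables is a pair of vertices
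$$Z_\ell\qquad\text{and}\qquad Z'_\ell=Z_\ell+s\ell+s^5Y_\ell ,$$
where $Z_\ell$ and $Y_\ell$ are fresh independent standard normals. Thus $(Z'_\ell-Z_\ell)/s=\ell+s^4Y_\ell$. Under $\Sigma_0$, the base variables are also independent standard normals. We use the following probes and *forbidden pairs*.

1. For each $i$, probe $\ell=A_i$ and add the directed edge $W_i\to Z'_\ell$. Forbid $\{Z'_\ell,W_i\}$ and $\{Z'_\ell,B_i\}$.
2. For each $i$, probe $\ell=A_i+B_i-sW_i$. Forbid $\{Z'_\ell,W_i\}$.
3. For each clause $c$ with first variable $i_c$, probe $\ell=\sum_{i\in c}A_i-sW_{i_c}$ and $\ell'=\sum_{i\in c}W_i$. Forbid $\{Z'_\ell,Z'_{\ell'}\}$.

Add the bidirected edges $A_i\leftrightarrow W_i$, $B_i\leftrightarrow W_i$ and $Z_\ell\leftrightarrow Z'_\ell$. Also join $Z'_\ell$ by a bidirected edge to every base vertex and every $Z'_{\ell'}$ that shares an index $i$ with $\ell$, unless the pair is forbidden.

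The graph is ancestral and has bounded degree, and its directed edges form a matching. Every interior vertex of an inducing path must be some $W_i$ whose child is an endpoint. The $W_i$ are pairwise nonadjacent, so there is only one interior vertex. It is then joined to that endpoint by its outgoing edge, and is not a collider. So the graph is maximal.

**From a solution to a parameter.** Given a solution $a\in\{0,1\}^m$, set $\operatorname{Cov}(A_i,W_i)=sa_i$ and $\operatorname{Cov}(B_i,W_i)=s(1-a_i)$. The observed vector is a fixed invertible linear image of $(A,B,W,Z,Y)$, so the distance from $\Sigma_0$ is $O(s)$.

Give $W_i\to Z'_{A_i}$ the weight $s^2a_i$. The residual covariances of the four kinds of forbidden pair are
$$s(sa_i-sa_i),\qquad -s^3a_i(1-a_i),\qquad s\big(sa_i+s(1-a_i)-s\big),\qquad s^3\Big(\sum_{i\in c}a_i-1\Big).$$
All are zero. Every other pair without a bidirected edge has independent residuals, so this is a parameter of the graph. Each residual has correlation $O(s)$ with all its siblings except its probe partner. Hence $\rho\le1+O(s)$.

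**From a parameter to a solution.** Let $c_0=1/20$ and $\operatorname{dist}(\Sigma_0,\Sigma_x)\le c_0$. Under $\Sigma_x$, put $\alpha_i=\operatorname{Cov}(A_i,W_i)$, $\alpha_i'=\operatorname{Cov}(B_i,W_i)$ and $\omega_i=\operatorname{Var}W_i$. All other covariances between distinct base vertices are zero. By (6), $\omega_i\in[0.9,1.1]$, and every base variable and every $Y_\ell$ has variance at most $1.1$.

The missing edges at the first probe imply that $A_i+s^4Y_\ell-\lambda W_i$ is uncorrelated with $W_i$ and $B_i$, for some $\lambda$. We eliminate $\lambda$, and use the missing edges at the other probes in the same way. This gives
$$\alpha_i\alpha_i'=O(s^4),\qquad \alpha_i+\alpha_i'=s\omega_i+O(s^4),\qquad \sum_{i\in c}\alpha_i=s\omega_{i_c}+O(s^4).$$
Put $a_i=1$ if $|\alpha_i|>|\alpha'_i|$, and $a_i=0$ otherwise. The smaller of these two numbers is $O(s^2)$, so $\alpha_i=s\omega_ia_i+O(s^2)$. Therefore $|\sum_{i\in c}a_i-1|\le0.4+O(s)<1$ for every clause, and $a$ is a solution. ∎

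## 5. Fewer Samples than Variables

For $N<n$ the MLE need not exist [7], but each RICF update is a regression on at most $2k$ variables. We now run RICF from the *least-squares start*, which ignores confounding. It regresses each variable on its parents and takes $\Omega$ to be the diagonal matrix of residual variances.

We measure differences of parameters by
$$|(\delta,\Omega)|_\infty=\max\Big\{8\max_v\|\delta_v\|,\ \max_{u,v}|\Omega_{uv}|\Big\},$$
and write $\mathcal B_\tau$ for the closed ball of radius $\tau$ about $x^*$. In this section $C$, $C_1$ and the constants in $O(\cdot)$ are bounded by fixed polynomials in $k/\theta$.

**Theorem 3.** *Let $G$ be $k$-bow-free, with instrument strength $\theta$ and $\rho\le1/C$. Let $N\ge C\log(n/\beta)$. With probability at least $1-\beta$, RICF from the least-squares start is well defined and converges to a parameter $\hat x$, with*
$$|x^t-\hat x|_\infty\le2^{-t},\qquad |\hat x-x^*|_\infty\le C\sqrt{\log(n/\beta)/N}.$$
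*For some $\tau\ge1/C$, the limit $\hat x$ is interior to $\mathcal B_\tau$ and is the unique maximizer of the likelihood there.*

By Lemma 5, with probability $1-\beta$ we have, for $\eta=O(\sqrt{\log(n/\beta)/N})$,
$$|\langle y,z\rangle_S-\langle y,z\rangle|\le\eta\|y\|\|z\|\qquad\text{for all }u,v\text{ and all }y\in H_u,\ z\in H_v.\tag{7}$$
Let $\Psi_v(x)$ be the new value of block $v$ when RICF updates $v$ at $x$.

**Lemma 4.** *There is $C_1\ge1$ such that the following holds under (7) whenever $\tau+\rho+\eta\le1/C_1$. Each $\Psi_v$ is well defined and $\frac12$-Lipschitz on $\mathcal B_\tau$ in $|\cdot|_\infty$. Moreover, $\Psi_v(x^*)$ is within $C_1\eta$ of block $v$ of $x^*$.*

**Proof outline.** Without confounding or sampling error, the derivative of an update passes weight errors into $\Omega$ and does nothing else. The factor $8$ in the norm makes this a contraction. The remaining terms are small independently of $n$.

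**Proof of Theorem 3.** Take $\tau=1/(3C_1)$, and let $\rho$ and $C_1\eta$ be small multiples of $\tau$.

The start satisfies $\langle\delta_v,\varepsilon_v+\delta_v\rangle_S=0$. Since $\delta_v$ does not involve $\varepsilon_v$, we have $|\langle\delta_v,\varepsilon_v\rangle|\le2\rho\|\delta_v\|$. By (7), $\|\delta_v\|\le2(\eta+2\rho)$. The entries of $\Omega^0-\Omega^*$ are also at most an absolute constant times $\eta+\rho$. So the start lies in $\mathcal B_\tau$.

By Lemma 4, every update preserves both $\mathcal B_\tau$ and the smaller ball $\mathcal B_{2C_1\eta}$. Consider two trajectories that begin a sweep at distance $b$. Their distance never exceeds $b$, and every overwritten coordinate contributes at most $b/2$. A sweep overwrites every coordinate, so it is a $\frac12$-contraction. Its fixed point $\hat x$ lies in $\mathcal B_{2C_1\eta}$, which gives both bounds.

Block minimizers are unique, so every update that moves the parameter strictly lowers $f_S$. RICF converges to $\hat x$ from every point of $\mathcal B_\tau$. Hence $f_S(x)>f_S(\hat x)$ at every other point of that ball. ∎

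### 5.1. Proof of Lemma 4

Put $\zeta=\tau+\rho+\eta$. Let $\langle\cdot,\cdot\rangle_0$ be the inner product in which the $\varepsilon_u$ are orthonormal. We measure elements of $H$ by
$$\|y\|_*=\inf\Big\{\sum_u\|y_u\|:\ y=\sum_uy_u,\ y_u\in H_u\Big\}\ \ge\ \|y\| .$$
By (7) and $\|\Omega^*-I\|\le\rho\le1/2$,
$$|\langle y,z\rangle_S-\langle y,z\rangle|\le\eta\|y\|_*\|z\|_*,\qquad |\langle y,z\rangle-\langle y,z\rangle_0|\le2\rho\|y\|\|z\|.\tag{8}$$
On $\mathcal B_\tau$, the absolute row sums of $\Omega-I$ are $O(\zeta)$. Thus $\Omega\succ0$, and the Neumann series shows that the absolute row sums of $K-I$ are $O(\zeta)$. Hence $\|Z_u-\varepsilon_u\|_*=O(\zeta)$ for all $u\ne v$.

*The regression is well conditioned.* For $z=(y,w)\in U_v\times\mathbb R^{\mathrm{sib}(v)}$, put
$$Dz=y-\sum_sw_sZ_s,\qquad D_0z=y-\sum_sw_s\varepsilon_s .$$
The update minimizes $\|r\|_S$, where $r=\varepsilon_v+Dz$.

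We claim that $\|z\|=O(\|D_0z\|_0)$. If $v$ is not exposed, the two terms of $D_0z$ are orthogonal under $\langle\cdot,\cdot\rangle_0$, and the claim follows. If $v$ is exposed, bow-freeness gives $\langle D_0z,\varepsilon_p\rangle_0=\langle y,\varepsilon_p\rangle_0$ for each parent $p$. So $\|D_0z\|_0\ge(\theta-2\sqrt k\rho)\|y\|$. Since $\|w\|\le\|D_0z\|_0+\|y\|_0$, the claim follows again.

By (8), the forms $\langle D\cdot,D\cdot\rangle_S$ and $\langle D_0\cdot,D_0\cdot\rangle_0$ differ by $O(\zeta)$. So both have inverses of norm $O(1)$. As $\langle D_0z',\varepsilon_v\rangle_0=0$ for all $z'$, the minimizer has $\|z\|=O(\zeta)$ and $\|r-\varepsilon_v\|_*=O(\zeta)$. In particular $\|r\|_S>0$, and the update is well defined and smooth.

*The derivative is small.* Use dots for derivatives along a direction with $|\dot x|_\infty\le1$. From $\dot Z=K\dot\delta-K\dot\Omega_{-v,-v}Z$, we get
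$$\Big\|\dot Z_s-\dot\delta_s+\sum_{u\ne v}\dot\Omega_{su}\varepsilon_u\Big\|_*=O(\zeta).$$
Hence $\langle\dot Z_s,r\rangle_S=a_s+O(\zeta)$, where $a_s=\langle\dot\delta_s,\varepsilon_v\rangle_0$. Note that $|a_s|\le2\|\dot\delta_s\|\le1/4$.

Differentiate the normal equations $\langle Dz',r\rangle_S=0$, and use $\|\dot Dz\|_*=O(\zeta)$. For every $z'=(y',w')$ this gives
$$\langle Dz',D\dot z\rangle_S=\sum_sw'_sa_s+O(\zeta)\|z'\| .$$
If $a_s\ne0$, then $v$ is an ancestor of $s$. By acyclicity $s$ is not an ancestor of $v$, so $\langle y',\varepsilon_s\rangle_0=0$. Therefore $\langle D_0z',D_0(0,a)\rangle_0=\sum_sw'_sa_s$, and
$$\dot z=(0,a)+O(\zeta).$$
The new value of $\Omega_{vv}$ has derivative $2\langle r,\dot Dz\rangle_S+2\dot w^TKw+w^T\dot Kw=O(\zeta)$. Altogether $|\dot\Psi_v|_\infty\le1/4+O(\zeta)\le1/2$. The ball is convex, so this is the Lipschitz bound.

*The update at the truth.* At $x^*$, take $z^*=(0,\Omega^*_{\mathrm{sib}(v),v})$. Then $r^*=\varepsilon_v+Dz^*$ is the population residual of $\varepsilon_v$ on the other noise variables, so it is uncorrelated with every $Dz'$. By (8), $\langle Dz',r^*\rangle_S=O(\eta)\|z'\|$. Thus $\|z-z^*\|=O(\eta)$. Since $\|r^*\|^2+w^{*T}Kw^*=1$, the new $\Omega_{vv}$ is $1+O(\eta)$. ∎

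## 6. Conclusion

The error recursion that controls robust identifiability also determines when the likelihood of a bow-free LSEM can be maximized efficiently. Up to gain $1$, RICF finds the global maximum of nondegenerate models. Above it, the problem is NP-hard even with a correct graph and well-conditioned data.

These thresholds concern the worst case, and Theorem 1 still applies to any nondegenerate instance with polynomial $h$. Two questions remain open. One is whether Theorem 3 extends beyond weak confounding. The other is whether, above the threshold, an efficient learner allowed to output a Gaussian outside the model can succeed with $o(n^2)$ samples.

## Appendix: Technical Lemmas

**Lemma 5 (Gaussian concentration [20]).** *There is an absolute constant $c$ such that, for $t\ge1$, each of the following holds with probability at least $1-2e^{-t}$.*

1. *For a fixed subspace of $H$ of dimension $p$, with $p+t\le N$, all $y,z$ in it satisfy*
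$$|\langle y,z\rangle_S-\langle y,z\rangle|\le c\sqrt{(p+t)/N}\,\|y\|\|z\|.$$
2. *For a fixed symmetric $B$ with $\|B\|_F=1$, and $t\le N$, we have $|\operatorname{tr}(BF_S)|\le c\sqrt{t/N}$.*

Part 2 is Bernstein's inequality for weighted sums of $\chi^2$ variables. In Sections 3 and 5, part 1 is applied with a union bound to the spaces $H_u+H_v$, which have dimension at most $2k+2$. Section 3 also applies it to $H$.

**Lemma 6 (Sign patterns [21, 11]).** *If $m\ge d$, then $m$ real polynomials of degree at most $D$ in $d$ variables take at most $(8eDm/d)^d$ sign vectors in $\{-,0,+\}^m$.*
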